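# Exact saturation of ℓ^p coefficient regularization on the source classes of periodic Matérn kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression with an $\ell^p$ coefficient penalty, $1\le p\le2$. For the Matérn kernel of order $b$ on the $d$-dimensional torus ($b>d$, $b\ge3/2$), with uniform inputs and bounded outputs, we determine the worst-case learning exponent for every source exponent $r>1$. For $1<p<2$ it is $2b\theta/(2b\theta+d)$, where
$$\theta=\min\Big\{\frac{2r}{(2-p)r+p},\ \frac{2b+3}{2b+2-p}\Big\}.$$
The lower bound holds for a fixed distribution, after projection, and for all regularization parameters at once. For $p<2$ the algorithm therefore misses the minimax exponent at every $r>1$. It also follows that, under the general assumptions of Nie and Wang with capacity exponent $s$, no learning exponent above $4/(4+s)$ can be guaranteed for $p<2$, however large $r$ is.

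*Keywords:* Least squares regression; Coefficient regularization; Saturation; Lower bound; Stepping-stone function

## 1. Introduction

In regression one observes an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from a distribution $\rho$ on $X\times\mathbb R$. The aim is to recover $f_\rho(x)=\mathbb E(y|x)$ in the norm $\|\cdot\|$ of $L^2_{\rho_X}$, where $\rho_X$ is the marginal on the compact metric space $X$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$, $\kappa^2=\sup_xK(x,x)$ and $L_Kf=\int f(x)K_x\,d\rho_X(x)$. Coefficient regularization [18] works in $\mathcal H_{K,\mathbf z}=\operatorname{span}\{K_{x_i}\}$ and returns
$$f_{\mathbf z,\lambda}=\arg\min_{f=\sum c_iK_{x_i}}\ \frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda m^{p-1}\sum_{i=1}^m|c_i|^p,\qquad 1\le p\le2.\tag{1}$$

Nie and Wang [12] analysed (1) under the source condition $f_\rho\in L_K^r(L^2_{\rho_X})$ and a covering number condition with exponent $s$. For $r\ge1$ their learning exponent is $2p/(2p+2s+sp)$. It does not improve with $r$, although their stepping-stone function has an adjustable order and can exploit any amount of smoothness. We ask whether this plateau comes from the proof or from the algorithm.

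For $p=2$ the estimator is linear in the outputs. It was studied in [16], and minimax rates were obtained by Guo and Shi [7]. For Mercer kernels it is a spectral algorithm of qualification two, so [2] applies. Saturation lower bounds for linear methods are given in [9,8]. For $p=1$, upper bounds appear in [14,15]. For Gaussian kernels of tuned width, Lin et al. [10] obtained almost minimax rates that do not depend on $p$. We know of no published determination of the rate of (1) for $p<2$ and $r>1$.

We determine this rate for periodic Matérn kernels. The proof uses a second stepping stone, for the dual problem. Convex duality of this kind is familiar in inverse problems [4]. In particular, Weidling, Sprung and Hohage [17] showed that the smoothness of a subgradient governs the rate, and computed it for wavelet penalties. Our subgradient is a pointwise power of $L_K^{-1}f_\rho$, so we must control the zeros of a general Sobolev function. That step is related to the truncation theorem of Bourdaud and Meyer [3] and to the Glaeser inequalities of Ghisi and Gobbino [6].

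## 2. Main result

The assumptions of [12] are
$$|y|\le M\ \text{ almost surely},\qquad f_\rho\in L_K^r(L^2_{\rho_X}),\tag{2}$$
and, for some $0<s<2$,
$$\log\mathcal N_2(B_1,t)\le c_st^{-s},\qquad t>0.\tag{3}$$
Here $B_1$ is the unit ball of $\mathcal H_K$, and $\mathcal N_2$ is the supremum of its covering numbers in empirical $L^2$ metrics. The projection $\pi_M$ truncates function values to $[-M,M]$.

We take $X=\mathbb R^d/\mathbb Z^d$ with $\rho_X$ uniform, and the periodic Matérn kernel
$$K(x,x')=\Phi(x-x'),\quad \Phi(x)=\sum_{j\in\mathbb Z^d}\frac{e^{2\pi ij\cdot x}}{(1+4\pi^2|j|^2)^{b/2}},\qquad b>d,\quad b\ge\tfrac32.\tag{4}$$
Then $\mathcal H_K$ is the Sobolev space $H^{b/2}$ and $L_K^r(L^2_{\rho_X})=H^{br}$. Condition (3) holds with $s=2d/b$ [1]. Define
$$\theta=\begin{cases}1,&p=1,\\[2pt] \min\Big\{\dfrac{2r}{(2-p)r+p},\dfrac{2b+3}{2b+2-p}\Big\},&1<p<2,\\[6pt] \min\{r,2\},&p=2,\end{cases}\qquad \eta=\frac{4\theta}{4\theta+s}.\tag{5}$$
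For $p>1$ the two entries of the minimum agree at $r=r_*$, where $r_*=p(2b+3)/(2bp+p-2)$ if $p<2$ and $r_*=2$ if $p=2$. We write *w.h.p.* for "with probability tending to one as $m\to\infty$".

**Theorem 1.** *Let $K$ be given by (4), let $\rho_X$ be uniform, and assume (2) with $r\ge1$. Let $1\le p\le 2$ and $\lambda=\frac2p\,m^{-4/(4\theta+s)}$. There is a constant $C$ such that w.h.p.*
$$\|\pi_M(f_{\mathbf z,\lambda})-f_\rho\|^2\le\|f_{\mathbf z,\lambda}-f_\rho\|^2\le m^{-\eta}\log^Cm.$$

**Theorem 2.** *Let $K$ be given by (4), and let $1\le p\le2$, $r>1$ and $M>0$. There is a distribution $\rho$ with uniform marginal that satisfies (2) and has the following property. For every $\varepsilon>0$, w.h.p.*
$$\inf_{\lambda>0}\|\pi_M(f_{\mathbf z,\lambda})-f_\rho\|^2\ge m^{-\eta-\varepsilon}.$$
*If $p=1$, then $f_\rho$ can be taken constant. If $p>1$ and $r\ge r_*$, it can be taken to be a single sine function.*

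The infimum is inside the probability, so every data-driven choice of $\lambda$ is covered.

**Corollary 1.** *Let $1\le p<2$, $0<s<2$ and $\eta'>4/(4+s)$. There are a Mercer kernel on a torus satisfying (3), and a distribution satisfying (2) for all $r>0$, such that w.h.p.*
$$\inf_{\lambda>0}\|\pi_M(f_{\mathbf z,\lambda})-f_\rho\|^2\ge m^{-\eta'}.$$

**Remark 1.** The minimax exponent on a ball of $H^{br}$ is $4r/(4r+s)$. For $r>1$ we have $\theta=r$ only when $p=2$ and $r\le2$. By Corollary 1, for $p<2$ no analysis based on (2) and (3) alone can go beyond $4/(4+s)$, the minimax exponent for $r=1$. This includes the iteration proposed in [12, Remark 2].

**Remark 2.** For $r>1$ the exponent is strictly increasing in $p$. It jumps at $p=1$, and it jumps at $p=2$ when $\min\{r,2\}>1+3/(2b)$. For the periodized Laplace kernel ($d=1$, $b=2$) and $r\ge7/3$, the exponents are as follows.

| | $p=1$ | $1<p<2$ | $p=2$ |
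|---|---|---|---|
| Bound in [12] | $2/5$ | $2p/(3p+2)$ | $1/2$ |
| Exact value | $4/5$ | $28/(34-p)$ | $8/9$ |

The exponent for $p=2$ is known and is included for comparison. For $p=d=1$, the upper bound has the same exponent as locally adaptive regression splines [11].

## 3. Error decomposition

Constants $c,C$ are deterministic and never depend on $m$ or $\lambda$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. With $\ell=\log m$, we write $A\preceq B$ for $A\le\ell^CB$. The sample size is always taken large.

For $u,v\in\mathbb R^m$ put
$$\mathbb E_mu=\frac1m\sum_iu_i,\quad \langle u,v\rangle_m=\mathbb E_m(uv),\quad \|u\|_m^2=\mathbb E_mu^2,\quad |u|_\infty=\max_i|u_i|,\quad L_{\mathbf x}u=\frac1m\sum_iu_iK_{x_i}.$$
In these expressions a function stands for its vector of sample values. As a matrix, $L_{\mathbf x}$ is symmetric and almost surely positive definite, and $\|L_{\mathbf x}u\|_K^2=\langle L_{\mathbf x}u,u\rangle_m$.

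Set $\tau=p\lambda/2$. Then $\hat f:=f_{\mathbf z,\lambda}=L_{\mathbf x}\hat g$, where $\hat g$ is the unique minimizer of $\frac12\|y-L_{\mathbf x}u\|_m^2+\frac\tau p\mathbb E_m|u|^p$. Let $1/p+1/q=1$ and
$$J(a)=|a|^{p-1}\operatorname{sgn}a,\qquad F(a,w)=\frac{|a|^p}p+\frac{|w|^q}q-aw\ge0.$$
For $p=1$ we use $F(a,w)=|a|-aw$, defined for $|w|\le1$. The optimality condition says that
$$\hat w=\tau^{-1}L_{\mathbf x}(y-\hat f)$$
satisfies $F(\hat g,\hat w)=0$ at each sample point. For $p=1$ it includes $|\hat w|_\infty\le1$. Finally put
$$g=L_K^{-1}f_\rho,\qquad \tilde f=L_{\mathbf x}g,\qquad \delta=\hat f-\tilde f.$$
The function $\tilde f$ is a stepping stone of the form used in [12]. The vector $v$ in the next lemma is its dual counterpart.

**Lemma 1.** *Let $v\in\mathbb R^m$ and $W=L_{\mathbf x}v/\tau$, with $|W|_\infty\le1$ if $p=1$. Then*
$$\|\delta\|_m^2+\tau\mathbb E_mF(g,\hat w)+\tau\mathbb E_mF(\hat g,W)=\langle y-\tilde f-v,\delta\rangle_m+\tau\mathbb E_mF(g,W).\tag{6}$$
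*Moreover, for every $G\in\mathbb R^m$,*
$$\tau^{-1}\langle y-\hat f,L_{\mathbf x}G\rangle_m\le\mathbb E_mF(g,\hat w)+\tfrac1p\,\mathbb E_m\big(|g+G|^p-|g|^p\big).\tag{7}$$

**Proof.** Since $F(\hat g,\hat w)=0$, we have $F(g,\hat w)+F(\hat g,W)-F(g,W)=(\hat g-g)(\hat w-W)$. By symmetry of $L_{\mathbf x}$,
$$\tau\langle\hat g-g,\hat w-W\rangle_m=\langle\delta,y-\tilde f-v-\delta\rangle_m.$$
This gives (6). Inequality (7) is a rearrangement of $\mathbb E_mF(g+G,\hat w)\ge0$. □

We shall use two consequences of Taylor's formula. For $p>1$,
$$F(a,J(a)+e)\asymp\Psi(a,e):=|a|^{2-p}e^2+|e|^q.\tag{8}$$
For $1\le p\le2$ and $\frac12\le a\le1$,
$$|a+t|^p-|a|^p-pJ(a)t\lesssim\Lambda(|t|),\qquad \Lambda(A):=\min\{A^2,A^p\}.\tag{9}$$

For $p>1$, the deterministic part of (6) leads to the regularization error
$$D(\tau)=\inf_{w\in H^b}\Big\{\tau^2\|L_K^{-1}w\|^2+\tau\int_XF(g,w)\,dx\Big\}.$$

## 4. Regularization error

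In this section $p>1$. To bound $D(\tau)$ we must smooth $J(g)$. We split it into layers on which $|g|$ has a fixed order of magnitude, and give each layer its own bandwidth. The first lemma limits how often a Sobolev function can cross a layer. Write $\Delta_t^2f=f(\cdot+t)-2f+f(\cdot-t)$.

**Lemma 2.** *Fix $\sigma>3/2$, $\nu=1/(\sigma-1)$, $A\ge1$ and $\psi\in C_c^\infty(\mathbb R)$. For a real trigonometric polynomial $v$ put $T(h)=(\|v\|_{H^\sigma}h^\sigma)^\nu$. Uniformly in $v$, $t\in\mathbb R^d\setminus\{0\}$ and $0<B\le1$,*
$$\big|\{x:|v(x)|\le A,\ |v(x+t)-v(x)|\ge B\}\big|\lesssim B^{-1-\nu}\,T(|t|),\tag{10}$$
$$\|\Delta_t^2\psi(v)\|^2\lesssim T(|t|).\tag{11}$$

**Proof.** Let $\omega=t/|t|$, $S>0$ and $\Theta=|\partial_\omega v|\,\mathbf 1\{|v|\le A+1,\ |\partial_\omega v|\ge S\}$. We first show that
$$\int_X\Theta\,dx\lesssim(\|v\|_{H^\sigma}/S)^\nu.\tag{12}$$

We use the following theorem of Birman and Solomjak [1]. If $\gamma>1/2$ and $n\ge1$, every $f\in H^\gamma(0,1)$ lies within uniform distance $Cn^{-\gamma}\|f\|_{H^\gamma}$ of a piecewise polynomial of degree less than $\gamma$ with at most $n$ pieces.

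Let $v_x(u)=v(x+u\omega)$ for $0\le u\le1$, and let $R_x=\|v_x\|_{H^\sigma(0,1)}$. If $|v_x'|<S$ throughout, then $\Theta$ vanishes on this segment. Otherwise $R_x\gtrsim S$, and the theorem with $\gamma=\sigma-1$ gives $P$ with $O((R_x/S)^\nu)$ pieces and $|v_x'-P|\le S/4$.

The set $\{|P|\ge3S/4\}$ contains $\{|v_x'|\ge S\}$. It consists of $O((R_x/S)^\nu)$ intervals, and $v_x$ is monotone on each of them. Each interval thus contributes at most $2(A+1)$ to $\int_0^1\Theta(x+u\omega)\,du$. Parseval's identity gives $\int R_x^2\,dx\lesssim\|v\|_{H^\sigma}^2$. Since $\nu<2$, integration in $x$ proves (12).

Now take $S=B/(2|t|)$ and let $x$ belong to the set in (10). Follow the segment from $x$ until $v$ has first changed by $B$. Up to that point $|v|\le A+1$, and slopes below $S$ account for a change of at most $B/2$. Hence $\int_0^{|t|}\Theta(x+u\omega)\,du\ge B/2$. Integrating in $x$, and using (12) and $1+\nu=\sigma\nu$, we get (10).

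For (11), choose $A$ with $\operatorname{supp}\psi\subset[-A,A]$. If one of the three values $v(x),v(x\pm t)$ lies in $[-A,A]$, let $o(x)$ be the smaller of $1$ and their diameter. Otherwise put $o(x)=0$. By (10) for the shifts $\pm t,\pm2t$, we have $|\{o\ge B\}|\lesssim B^{-1-\nu}T(|t|)$. So $\int o^j\lesssim T(|t|)$ for $j>1+\nu$.

If $\sigma>2$, then $\nu<1$, and we use $|\Delta_t^2\psi(v)|\lesssim o$ with $j=2$. If $\sigma\le2$, we use
$$|\Delta_t^2\psi(v)|\lesssim o^2+\min\{1,|\Delta_t^2v|\}$$
with $j=4$, together with $\int\min\{1,|\Delta_t^2v|\}^2\le\|\Delta_t^2v\|^\nu\lesssim T(|t|)$. □

The weight in (8) penalizes errors where $|g|$ is large. A smoothed layer must therefore be kept away from much higher layers.

**Lemma 3.** *In Lemma 2 let $\operatorname{supp}\psi\subset[-2,2]$, $0<h\le1$ and $T=T(h)$. There is a smooth $U$ with $\|U\|_\infty\le\|\psi\|_\infty$ and*
$$\int_X|U-\psi(v)|^2(1+|v|)\,dx+h^{2b}\|U\|_{H^b}^2\lesssim T+T^{2/\nu}+h^{2b}\|\psi(v)\|^2.$$

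**Proof.** Let $Z$ be the set of $x$ such that $|v(x)|\le2$, while $|v(x+t)|>3$ on more than half of the ball $|t|\le h$. Averaging (10) over this ball gives $|Z|\lesssim T$. Let $\varphi_h$ be a standard even nonnegative mollifier supported in the ball, and put
$$U=\varphi_h*\big(\psi(v)\mathbf 1_{X\setminus Z}\big).$$

By evenness and (11), $\|\varphi_h*\psi(v)-\psi(v)\|^2\lesssim T$. Averaging (11) over $|t|\le1/n$ shows that the squared Fourier coefficients of $\psi(v)$ with $|j|\ge n$ sum to $O(\|v\|_{H^\sigma}^\nu n^{-\sigma\nu})$. Since $\sigma\nu=1+\nu<3\le2b$, dyadic summation gives
$$\|\varphi_h*\psi(v)\|_{H^b}^2\lesssim\|\psi(v)\|^2+h^{-2b}T.$$
The removed part $\varphi_h*(\psi(v)\mathbf 1_Z)$ has squared $L^2$ norm $O(T)$ and squared $H^b$ norm $O(h^{-2b}T)$. This proves the assertion without the weight $|v|$.

To include the weight, let $P_x$ be the Taylor polynomial of $v$ at $x$ of degree $\lceil\sigma\rceil-1$. Let $E(x)^2$ be the mean of $|v(x+t)-P_x(t)|^2$ over $|t|\le h$. Parseval's identity gives $\int E^2\lesssim h^{2\sigma}\|v\|^2_{H^\sigma}=T^{2/\nu}$.

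By the Remez inequality, a polynomial of bounded degree is bounded on a ball by a constant times its root mean square on any subset of at least half the measure. Hence, if $x\notin Z$ and $|v(x)|\le2$, then $|P_x|\le C_0(1+E(x))$ on the ball, with a constant $C_0\ge1$. Wherever $|v(x+t)|>2C_0$, it follows that
$$|v(x+t)|\le2|v(x+t)-P_x(t)|+2C_0E(x).$$
So the mean of $v^2\mathbf 1\{|v|>2C_0\}$ over the ball around such an $x$ is $O(E(x)^2)$. Since $\psi(v)=0$ on $\{|v|>2C_0\}$, Fubini's theorem yields
$$\int_{|v|>2C_0}|U-\psi(v)|^2|v|\lesssim\int_{|v|>2C_0}|U|\,v^2\lesssim\int E^2\lesssim T^{2/\nu}.$$
On the rest of $X$ the weight is bounded. □

For $1\le r\le r_*$ and $0<\tau<1$, define $N$ by $N^{-2br}=\tau^\theta$ and put $a_0=N^{-b(r-1)}$. Since $\theta=2r/((2-p)r+p)$ in this range,
$$\tau=N^{-2b}a_0^{2-p},\qquad \tau a_0^p=N^{-2b}a_0^2=\tau^\theta.\tag{13}$$

**Proposition 1.** *If $1<p\le2$, $r\ge1$ and $g\in H^{b(r-1)}$, then $D(\tau)\lesssim\tau^\theta\log^C(1/\tau)$ for small $\tau$.*

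**Proof.** We may assume $r\le r_*$. For $p=2$, take $w=(L_K^2+\tau)^{-1}L_K^2g$. Then $D(\tau)\le\tau^2\langle(L_K^2+\tau)^{-1}g,g\rangle\lesssim\tau^r$.

Let $p<2$. We apply Lemma 3 with $\sigma=b(r_*-1)=2b(p+1)/(2bp+p-2)$. This number exceeds $3/2$ and satisfies
$$\nu\Big(1+\frac{(2-p)\sigma}{2b}\Big)=p.\tag{14}$$
Let $g_N$ be the Fourier partial sum of $g$ over $|j|\le N$. Then
$$\|g-g_N\|\lesssim a_0,\qquad \|g_N\|_{H^\sigma}\lesssim a_0N^\sigma,\qquad \|g_N\|_\infty\lesssim N^{d/2}.$$

A smooth nonnegative dyadic partition of unity gives $J(u)=\sum_{a\in2^{\mathbb Z}}a^{p-1}\psi(u/a)$, with $\psi$ supported in $\frac12\le|u|\le2$. Only $O(\log N)$ values $a\ge a_0$ contribute to $J(g_N)$. For each of them let $U_a$ be given by Lemma 3 with
$$v=g_N/a,\qquad h=N^{-1}(a_0/a)^{(2-p)/(2b)}.$$
By (13), $h^{2b}=\tau a^{p-2}$. By (14), $T\lesssim(a_0/a)^p\le1$.

Put $e_a=a^{p-1}(U_a-\psi(v))$. Since $U_a$ is bounded and $q\ge2$, we have $\Psi(g_N,e_a)\lesssim a^p|U_a-\psi(v)|^2(1+|v|)$. Therefore
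$$\tau^2\|a^{p-1}U_a\|_{H^b}^2+\tau\int\Psi(g_N,e_a)\lesssim\tau a_0^p+\tau^2\|J(g_N)\|^2\lesssim\tau^\theta.$$
The layers with $a<a_0$ have a sum $e_*$ with $|e_*|\le|J(g_N)|\mathbf 1\{|g_N|\le2a_0\}$, so $\Psi(g_N,e_*)\lesssim a_0^p$. Thus $w=\sum_{a\ge a_0}a^{p-1}U_a$ satisfies
$$\tau^2\|L_K^{-1}w\|^2+\tau\int\Psi(g_N,w-J(g_N))\lesssim\tau^\theta\log^qN.$$

It remains to replace $g_N$ by $g$. We have
$$F(g,w)=F(g_N,w)+F(g,J(g_N))+(g-g_N)(J(g_N)-w).$$
By (8), the $(p-1)$-Hölder continuity of $J$ and Young's inequality, this is at most $C\Psi(g_N,w-J(g_N))+C|g-g_N|^p$. Finally, $\tau\int|g-g_N|^p\lesssim\tau a_0^p=\tau^\theta$. □

We next construct the difficult targets. Let $Q_0=[\frac18,\frac14)^d$.

**Proposition 2.** *Let $1<p\le2$ and $r>1$. There is a bounded $g\in H^{b(r-1)}$, with $\frac12\le g\le1$ on $Q_0$, such that for every small $\tau$ some function $G$ satisfies*
$$\|G\|_\infty\lesssim1,\qquad \|L_KG\|^2+\tau\|G\|^2\lesssim\tau^\theta,\qquad \int\big(|g|^p-|g+G|^p\big)\gtrsim\frac{\tau^{\theta-1}}{\log^4(1/\tau)}.\tag{15}$$

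**Proof.** All functions will depend only on the first coordinate $u\in[0,1)$. Fix an integer $n\ge b$ and a nonzero $\zeta\ge0$ in $C_c^\infty(0,1)$. Let $G$ be a multiple of a sum of disjointly supported functions $\zeta^{(n)}(u/h-i)$. It is the $n$th derivative of a function of norm $O(h^n\|G\|)$. Interpolation of Sobolev norms gives
$$\|L_KG\|\lesssim h^b\|G\|,\qquad \|G\|_{H^{b(r-1)}}\lesssim h^{-b(r-1)}\|G\|.\tag{16}$$

*Case 1: $r<r_*$.* Choose disjoint intervals $I_j\subset(\frac12,1)$ of length $\asymp j^{-4}$. For large $j$ put
$$G_j=2^{-jb(r-1)}\sum_i\zeta^{(n)}(2^ju-i),$$
where the sum runs over the dyadic intervals of length $2^{-j}$ inside $I_j$. Let $g=g_\circ+\sum_jG_j$, where $g_\circ$ is smooth, supported in $(0,\frac12)$, and equal to $1$ on $[\frac18,\frac14]$. By (16), $\|G_j\|_{H^{b(r-1)}}\lesssim j^{-2}$, so $g\in H^{b(r-1)}$.

Take $G=-G_j$ with $2^j\asymp N$. Then $\|G\|\lesssim a_0$, and the integral in (15) is $\int|G_j|^p\asymp a_0^pj^{-4}$. Now (15) follows from (13), (16) and $\tau\le N^{-2b}$.

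*Case 2: $r\ge r_*$ and $p<2$.* Take $g=\sin2\pi u$. The $n$th derivative of $u^{p-1}$ has no zero in $(0,1)$, so $\int_0^1u^{p-1}\zeta^{(n)}(u)\,du\ne0$. Hence for some small fixed $t$, of suitable sign,
$$\int_0^1\big(|2\pi u|^p-|2\pi u+t\zeta^{(n)}(u)|^p\big)\,du>0.$$
Put $h=\tau^{1/(2b+2-p)}$ and $G=th\,\zeta^{(n)}(u/h)$. Since $\sin(2\pi hu)/h\to2\pi u$ uniformly on $[0,1]$, the integral in (15) is of order $h^{p+1}=\tau^{\theta-1}$. Also $\|G\|^2\asymp h^3$, $\tau\le h^{2b}$ and $h^{2b+3}=\tau^\theta$. With (16) this gives (15).

*Case 3: $r\ge2$ and $p=2$.* Take $g=\sin2\pi u$ and $G=-\tau g$. □

## 5. Sample error

We return to $1\le p\le2$. Put $\xi_i=y_i-f_\rho(x_i)$, $\beta=b/d>1$ and $\bar k=m/\ell^2$.

Two standard estimates will be used repeatedly. First, let $u\in L^2$ be deterministic, possibly depending on $m$. Then $\mathbb E\|L_{\mathbf x}u-L_Ku\|_K^2\le\kappa^2\|u\|^2/m$, so w.h.p.
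$$\|L_{\mathbf x}u-L_Ku\|_\infty\le\ell\|u\|/\sqrt m.\tag{17}$$
In particular $\|\tilde f-f_\rho\|_\infty\preceq m^{-1/2}$.

Second, let $B$ be an $m\times m$ matrix that depends only on the inputs and satisfies $|Bu|_\infty\le R\|u\|_m$ for all $u$. Its rows have Euclidean length at most $R/\sqrt m$. By Hoeffding's inequality, with conditional probability at least $1-m^{-2}$,
$$|B\xi|_\infty\lesssim R\sqrt{\ell/m}.\tag{18}$$

**Lemma 4.** *Let $\chi$ be the indicator of $X$ or of $Q_0$. W.h.p., for all $f\in\mathcal H_K$ and $1\le k\le\bar k$,*
$$\|\chi f\|\le2\|\chi f\|_m+C\bar k^{-\beta/2}\|f\|_K,\qquad \|\chi f\|_m\le2\|\chi f\|+C\bar k^{-\beta/2}\|f\|_K,\tag{19}$$
$$\|\chi f\|_\infty\lesssim\sqrt k\,\big(\|\chi f\|_m+k^{-\beta/2}\|f\|_K\big).\tag{20}$$

**Proof.** Divide the set in question into equal dyadic cubes $Q$ of volume $\asymp1/k$. The Bramble–Hilbert lemma [5] and Sobolev embedding give a piecewise polynomial $P$ of fixed degree with
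$$\sum_Q\|f-P\|_{L^\infty(Q)}^2\lesssim k^{1-\beta}\|f\|_K^2.$$

Take $k=\bar k$ first. On each cube, apply Bernstein's inequality to the entries of the empirical Gram matrix of an orthonormal polynomial basis. Outside an event of probability $O(\bar ke^{-c\ell^2})$, the norms $\|\cdot\|$ and $\|\cdot\|_m$ agree within a factor $2$ on all these piecewise polynomials. In particular each cube has empirical mass at most $4|Q|$. Both norms of $\chi f-P$ are then $O(\bar k^{-\beta/2}\|f\|_K)$, which proves (19).

For general $k$, combine $\|P\|_\infty\lesssim\sqrt k\|P\|$ with the displayed bound and (19). □

**Lemma 5.** *Let $\Pi_k$ project onto the eigenvectors of $L_{\mathbf x}$ with eigenvalue at least $\lfloor k\rfloor^{-\beta}$. W.h.p., for all $1\le k\le\bar k$,*
$$|\Pi_k\xi|_\infty\le\ell\sqrt{k/m},\qquad |L_{\mathbf x}(I-\Pi_k)\xi|_\infty\le\ell k^{-\beta}\sqrt{k/m}.$$

**Proof.** Let $\|u\|_m=1$. The element of $\mathcal H_{K,\mathbf z}$ with sample values $\Pi_ku$ has empirical norm at most $1$ and $K$-norm $O(k^{\beta/2})$. For $L_{\mathbf x}(I-\Pi_k)u$ these norms are $O(k^{-\beta})$ and $O(k^{-\beta/2})$. Apply (20), then (18), and take a union bound over $\lfloor k\rfloor$. □

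We now fix the scales
$$\tau_0=m^{-4/(4\theta+s)},\qquad k_0=\tau_0^{-1/(2\beta)},\qquad e_m^2=m^{-\eta}=\tau_0^\theta=k_0/m,\qquad A_k=k^\beta\sqrt{k/m}.$$
Both $k_0$ and $m\tau_0$ are positive powers of $m$, and $A_{k_0}^2=\tau_0^{\theta-1}\le1$.

For $\tau\le\tau_0$ let $k_\tau$ be the largest real $k\le\bar k$ with $\tau\Lambda(A_k)\le k/m$. Since $\Lambda(A_k)/k$ is strictly increasing, $k_\tau\ge k_{\tau_0}=k_0$.

**Proposition 3.** *Assume (2) with $r\ge1$. W.h.p. the following hold simultaneously in $\tau$.*

1. *If $\tau\le\tau_0$, then $\|\delta\|_m^2+\tau\mathbb E_mF(g,\hat w)\preceq k_\tau/m$.*
2. *If $\tau\ge\tau_0$, then $\|\hat f\|_K\le\kappa\,\mathbb E_m|\hat g|\preceq1$.*
3. *If $p>1$, $\tau\ge\tau_0$ and $\|\delta\|_m\le2e_m$, then $\mathbb E_mF(g,\hat w)\preceq\tau_0^{\theta-1}$.*

**Proof.** By Markov's inequality, $\|g\|_m\preceq1$ w.h.p. If $k_\tau\ge\bar k/\ell^3$, then $1\preceq k_\tau/m$, and part 1 follows from (6) with $v=0$. So in part 1 we may assume $k_\tau<\bar k/\ell^3$, in which case $\tau\Lambda(A_{k_\tau})=k_\tau/m$.

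*Case 1: $p>1$.* Take $w$ from Proposition 1 at $\tau_0$, and let $\phi=L_K^{-1}w$. By Markov's inequality and (17), w.h.p.
$$\|\phi\|_m\preceq e_m/\tau_0,\qquad \mathbb E_mF(g,w)\preceq\tau_0^{\theta-1},\qquad \|L_{\mathbf x}\phi-w\|_\infty^2\preceq\tau_0^{\theta-2}/m\le\tau_0^{\theta-1}.$$
Choose $v=(I-\Pi_k)\xi+\tau\phi$ and put $E=k^{-\beta}\sqrt{k/m}/\tau$. Then
$$y-\tilde f-v=f_\rho-\tilde f+\Pi_k\xi-\tau\phi,\qquad |W-L_{\mathbf x}\phi|_\infty\le\ell E.$$
By (8), $\mathbb E_mF(g,W)\preceq\tau_0^{\theta-1}+E^2+E^q$. Hence, for all $\tau>0$ and $1\le k\le\bar k$, the left side of (6) is
$$\preceq\big(\sqrt{k/m}+e_m\tau/\tau_0\big)\|\delta\|_m+\tau\big(\tau_0^{\theta-1}+E^2+E^q\big).\tag{21}$$

For part 1 take $k=k_\tau$. Then $E=\Lambda(A_k)/A_k=\min\{A_k,A_k^{p-1}\}$, so $E^2+E^q\le2\Lambda(A_k)$. Thus (21) is $\preceq\sqrt{k/m}\,\|\delta\|_m+k/m$. It follows that the whole left side of (6) is $\preceq k/m$.

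At $\tau=\tau_0$ these bounds also give $\mathbb E_mF(\hat g,W)+\mathbb E_mF(g,W)\preceq1$. Young's inequality yields first $\mathbb E_m|W|^q\preceq1$ and then $\mathbb E_m|\hat g|^p\preceq1$. The value $\mathbb E_m|\hat g|^p$ is nonincreasing in $\tau$, so part 2 follows.

For part 3 take $k=k_0$, note that $E^2\le\tau_0^{\theta-1}\le1$, and divide (21) by $\tau$.

*Case 2: $p=1$.* Here $A_{k_\tau}\ge A_{k_0}=1$, so $\tau=k_\tau^{-\beta}\sqrt{k_\tau/m}$. Choose $v=(I-\Pi_k)\xi$ with $k=\ell^3k_\tau$. Lemma 5 gives $|W|_\infty\le\ell^{-1/2}\le\frac12$. Hence $F(g,W)\le2|g|$ and $F(\hat g,W)\ge|\hat g|/2$. Since $\tau\le\tau_0=k_0/m$, the left side of (6) is again $\preceq k_\tau/m$. This proves part 1. Part 2 follows at $\tau_0$, and then for larger $\tau$ by monotonicity. □

From now on, the *hard distribution* is
$$y=f_\rho(x)+\xi,\qquad f_\rho=L_Kg,\qquad M=\|f_\rho\|_\infty+1,$$
where $\xi$ is an independent symmetric sign. For $p>1$, $g$ comes from Proposition 2 and $\chi$ is the indicator of $Q_0$. For $p=1$ we take $g=f_\rho=\chi=1$.

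We need test vectors for (7) that are correlated with the noise.

**Lemma 6.** *For the hard distribution the following holds w.h.p. For every integer $k\in[\ell^2,\bar k/\ell]$ there is a vector $V_k=\chi V_k$ with $\langle J(g),V_k\rangle_m=0$ and*
$$\langle\xi,L_{\mathbf x}V_k\rangle_m\ge\frac k{4m},\qquad |L_{\mathbf x}V_k|_\infty\le\ell\sqrt{k/m},\qquad |V_k|_\infty\le\ell A_k.$$

**Proof.** The nonzero eigenvalues of $B=\chi L_{\mathbf x}\chi$ are those of the quadratic form $\|\chi f\|_m^2$ on $\mathcal H_K$. Consider the span of $k$ disjoint translates of a smooth bump of width $\asymp k^{-1/d}$ inside $Q_0$. On this span $\|f\|_K\lesssim k^{\beta/2}\|f\|$, so (19) gives $\|\chi f\|_m\gtrsim k^{-\beta/2}\|f\|_K$. Hence the $k$ largest eigenvalues of $B$ are at least $ck^{-\beta}$. Let $\mathcal V$ be the span of the corresponding eigenvectors.

For $V\in\mathcal V$ we have $\|V\|_m\lesssim k^\beta\|L_{\mathbf x}V\|_m$, and so $\|L_{\mathbf x}V\|_K^2\lesssim k^\beta\|L_{\mathbf x}V\|_m^2$. Also $V=\chi f$ on the sample, where $f=L_{\mathbf x}(B|_{\mathcal V})^{-1}V$ satisfies $\|f\|_K^2\lesssim k^\beta\|V\|_m^2$. Two applications of (20) give
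$$|L_{\mathbf x}V|_\infty\lesssim\sqrt k\,\|L_{\mathbf x}V\|_m,\qquad |V|_\infty\lesssim k^{\beta+1/2}\|L_{\mathbf x}V\|_m.$$

Define $V_k$ by letting $L_{\mathbf x}V_k$ be the orthogonal projection of $\xi$ onto $L_{\mathbf x}(\mathcal V\cap J(g)^\perp)$. This space depends only on the inputs and has dimension $k$ or $k-1$. The two uniform bounds follow from (18). By the Hanson–Wright inequality [13], the projection has squared Euclidean length at least $k/4$ with probability at least $1-2e^{-ck}$. A union bound over $k$ completes the proof. □

**Proposition 4.** *On the event of Lemma 6, let $k_0\le k\le\bar k$ and suppose $\tau\mathbb E_mF(g,\hat w)\preceq k/m$. Suppose also that either $\tau\Lambda(A_k)\le k/m$, or $p=1$ and $k=k_0$. Then*
$$\mathbb E_m|\hat f-f_\rho|\succeq\sqrt{k/m}.$$

**Proof.** Let $j=\lfloor k/\ell^{C_1}\rfloor$, with $C_1\ge1$ to be chosen. Put $t=(k/j)^{\beta+1/2}/\ell$ and $G=tV_j$, so that $|G|_\infty\le A_k$. By (9) and the orthogonality of $G$ to $J(g)$,
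$$\tau\,\mathbb E_m(|g+G|^p-|g|^p)\lesssim\tau\Lambda(A_k).$$
If $p=1$ and $k=k_0$, the left side is zero, because $g=1$, $|G|_\infty\le1$ and $\mathbb E_mG=0$.

In both cases (7) gives
$$\langle y-\hat f,L_{\mathbf x}V_j\rangle_m\le\frac{\ell^Ck}{tm}=\ell^{C+1}\Big(\frac jk\Big)^{\beta-1/2}\frac jm,$$
where $C$ does not depend on $C_1$. For large $C_1$ this is at most $j/(8m)$. Lemma 6 then gives $\langle\hat f-f_\rho,L_{\mathbf x}V_j\rangle_m\ge j/(8m)$. Since $|L_{\mathbf x}V_j|_\infty\le\ell\sqrt{j/m}$, the claim follows. □

For very small $\lambda$, errors at the sample points might conceivably be carried by narrow spikes, which would cost little after projection. The next lemma excludes this by Richardson extrapolation.

**Lemma 7.** *For each $0<\varepsilon<1$ there is $c>0$ such that the following holds w.h.p. Let $f\in\mathcal H_{K,\mathbf z}$ with $|f|_\infty\le m$, and let $t\ge m^{-1/2}$. If $|f(x_i)|\ge t$ for at least $m^{1-\varepsilon}$ indices, then $|\{x:|f(x)|\ge ct\}|\ge cm^{-4\varepsilon}$.*

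**Proof.** Put $R=m^{-(1+2\varepsilon)/d}$ and $h=m^{-(1+3\varepsilon)/d}$. Call $x_i$ isolated if no other sample point is within $2R$ of it. The expected number of non-isolated points is $O(m^{1-2\varepsilon})$, so w.h.p. there are at most $m^{1-\varepsilon}/2$ of them.

W.h.p. all pairwise distances exceed $m^{-3/d}$. There are then bumps $\varphi_i$, equal to $1$ at $x_i$ and $0$ at the other sample points, with $\|\varphi_i\|_K\le m^C$. For $f=\sum c_iK_{x_i}$ we have $c_i=\langle f,\varphi_i\rangle_K$ and $\|f\|_K^2=\sum c_if(x_i)$. It follows that $\sum|c_i|\le m^{C_2}$ for a constant $C_2$.

The function $\Phi$ is the periodization of a multiple of $|x|^\mu\mathsf K_\mu(|x|)$, where $\mu=(b-d)/2$ and $\mathsf K_\mu$ is the modified Bessel function. So $\Phi$ is smooth away from $0$. Near $0$, the series for $\mathsf K_\mu$ gives
$$\Phi(x)=\Phi_0(x)+|x|^{b-d}(\log|x|)^\iota\,\Phi_1(x),$$
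with $\Phi_0,\Phi_1$ smooth and $\iota\in\{0,1\}$. In particular $|\partial^\alpha\Phi(x)|\le C_\alpha|x|^{-|\alpha|}$. For isolated $x_i$ and $0<|u|\le h$, Taylor's formula therefore yields
$$f(x_i+u)=P_0(u)+|u|^{b-d}(\log|u|)^\iota P_1(u)+O\big(m^{C_2}(h/R)^n\big).$$
Here $P_0,P_1$ are polynomials of degree less than $n$, and $P_0(0)=f(x_i)$. Fix $n$ so large that the remainder is $O(1/m)$.

Choose a polynomial $\sum_j\alpha_jz^j$ that equals $1$ at $z=1$ and vanishes to second order at $2^{-l}$ for $1\le l<n$ and at $2^{-(b-d+l)}$ for $0\le l<n$. All nonconstant terms of the expansion cancel in the following sum:
$$\sum_j\alpha_jf(x_i+2^{-j}u)=f(x_i)+O(1/m).$$
If $|f(x_i)|\ge t$, then for each $u$ one of these finitely many values has modulus at least $ct$. So $|f|\ge ct$ on a fixed fraction of the ball of radius $h$ around $x_i$. There are at least $m^{1-\varepsilon}/2$ such balls, and they are disjoint. □

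## 6. Total error

**Proof of Theorem 1.** The stated $\lambda$ corresponds to $\tau=\tau_0$. Proposition 3 and (17) give $\|\hat f-f_\rho\|_m\preceq e_m$ and $\|\hat f-f_\rho\|_K\preceq1$. Since $\bar k^{-\beta/2}\le m^{-1/2}$ for large $m$, (19) gives $\|\hat f-f_\rho\|\preceq e_m$. Projection does not increase the error, because $|f_\rho|\le M$. □

**Proof of Theorem 2.** Rescaling the outputs rescales the estimator and reparametrizes $\lambda$, so it suffices to treat one value of $M$. We use the hard distribution, for which
$$|\pi_M(\hat f)-f_\rho|\ge\min\{1,|\hat f-f_\rho|\}.\tag{22}$$
Finitely many events are used below, and none of them depends on $\tau$.

*Case 1: $\tau\le\tau_0$.* Apply Propositions 3 and 4 with $k=k_\tau\ge k_0$. The quantity $\|\tilde f-f_\rho\|_\infty$ is smaller than $e_m$ by a power of $m$, so
$$\mathbb E_m|\delta|\succeq\sqrt{k/m}\succeq\|\delta\|_m.$$
By the Paley–Zygmund inequality, $|\delta(x_i)|\ge e_m/\ell^C$ for at least $m/\ell^C$ indices. Also $|\delta|_\infty\le\sqrt m\|\delta\|_m\le m$. Lemma 7, applied to $\delta$ with $\varepsilon/5$, shows that $|\hat f-f_\rho|\succeq e_m$ on a set of measure at least $cm^{-4\varepsilon/5}$. By (22), the squared error is at least $m^{-\eta-\varepsilon}$.

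For $\tau\ge\tau_0$ we first make a reduction. By Proposition 3, $\|\hat f-f_\rho\|_K\preceq1$, and $\mathcal H_K$ embeds in a Hölder space. If $|\hat f-f_\rho|>1$ somewhere, it exceeds $\frac12$ on a set of measure $\succeq1$, and (22) finishes the proof. Otherwise the projection has no effect, and by (19) it suffices to prove
$$\|\hat f-f_\rho\|_m\succeq e_m.\tag{23}$$
In doing so we may assume $\|\hat f-f_\rho\|_m\le e_m$, and hence $\|\delta\|_m\le2e_m$.

*Case 2: $\tau\ge\tau_0$ and $p>1$.* Proposition 3 gives $\mathbb E_mF(g,\hat w)\le\ell^C\tau_0^{\theta-1}$. Take $G$ from Proposition 2 at $\tau_1=\ell^{C_3}\tau_0$, with $C_3$ to be chosen.

The function $|g|^p-|g+G|^p$ is bounded in modulus by a constant times $|G|$. By Chebyshev's inequality, w.h.p. its empirical mean differs from its integral by at most $\ell\tau_1^{(\theta-1)/2}m^{-1/2}$. This is smaller than $\tau_1^{\theta-1}$ by a power of $m$, since $m\tau_1^{\theta-1}\ge m\tau_0$. So (15) gives
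$$\tfrac1p\,\mathbb E_m(|g|^p-|g+G|^p)\ge\ell^{C_3(\theta-1)-5}\,\tau_0^{\theta-1}.$$
As $\theta>1$, we can choose $C_3$ so large that (7) yields
$$\langle\hat f-y,L_{\mathbf x}G\rangle_m\ge\tau\tau_0^{\theta-1}\ge e_m^2.$$

By (15), (17) and Markov's inequality, $\|L_{\mathbf x}G\|_m\preceq e_m$ w.h.p. Since $G$ is deterministic, w.h.p. also $|\langle\xi,L_{\mathbf x}G\rangle_m|\preceq e_m/\sqrt m$. Hence $\langle\hat f-f_\rho,L_{\mathbf x}G\rangle_m\ge e_m^2/2$, and the Cauchy–Schwarz inequality gives (23).

*Case 3: $\tau\ge\tau_0$ and $p=1$.* Now $g=f_\rho=1$ and $k_0^{-\beta}=e_m$. Since $\|\hat f-1\|_m<1$, we have $\hat g\ne0$, and thus $|\hat w|_\infty=1$. By (18),
$$\tau=|L_{\mathbf x}(y-\hat f)|_\infty\le|L_{\mathbf x}\xi|_\infty+\kappa^2\|\hat f-1\|_m\preceq e_m.$$
Using $\hat w\hat g=|\hat g|$, we can write
$$\tau\mathbb E_mF(1,\hat w)=\langle\Pi_{k_0}\xi+1-\hat f,\delta\rangle_m+\langle L_{\mathbf x}(I-\Pi_{k_0})\xi,\hat g-1\rangle_m+\tau(1-\mathbb E_m|\hat g|).$$
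The first two terms are $\preceq e_m^2$, by Lemma 5 and part 2 of Proposition 3. For the third, $\int K_x=1$ and (19) give
$$1-\mathbb E_m|\hat g|\le1-\mathbb E_m\hat g=\int(1-\hat f)\preceq e_m.$$
Thus $\tau\mathbb E_mF(1,\hat w)\preceq k_0/m$, and Proposition 4 with $k=k_0$ gives (23). □

**Proof of Corollary 1.** Use the kernel (4) with $d\ge2$ and $b=2d/s$. Take the constant target of Theorem 2 if $p=1$, and the sine target if $1<p<2$. Both are eigenfunctions of $L_K$, so (2) holds for every $r$. The value of $\theta$ is $1$ or $(2b+3)/(2b+2-p)$, and the latter tends to $1$ as $d\to\infty$. Hence $\eta<\eta'$ for large $d$, and Theorem 2 applies with $\varepsilon=\eta'-\eta$. □

**Remark 3.** The factor $m^{-\varepsilon}$ in Theorem 2 comes only from Lemma 7; for $\tau\ge\tau_0$ the loss is a power of $\log m$. We have not tracked the dependence on the confidence level. Theorem 1 is proved only for the kernels (4) with uniform marginal, so we do not claim that the ceiling $4/(4+s)$ of Corollary 1 is reached for every kernel satisfying (3).
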